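# The Limits of Collaboration under Markovian Sampling: When Is Linear Speedup the Best Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning is usually judged by whether $K$ agents achieve a linear speedup, that is, reduce the sample size per agent by a factor of $K$. With independent samples nothing better is possible. With Markovian samples this is unclear, because the pieces of one long trajectory are not independent short trajectories. We determine, up to universal constants, how large the speedup can be on a single instance. The task is to estimate a reward model, in an arbitrary norm, from Gaussian observations along trajectories of a finite irreducible Markov chain. The speedup is the ratio of minimax sample complexities.

For tabular models, we prove that the speedup is $O(K)$, with no logarithmic factor and no assumption on mixing or reversibility. Function approximation changes the answer. The largest speedup is $\Theta(K\log d)$ under state aggregation with $d$ classes. It is $\Theta(KD/\log D)$ with $d$ bounded linear features, where $D=d\log(2KT)$ and $T$ is the sample size per agent; the lower bound holds once $T\gtrsim K+d^3$. In particular, two agents can outperform one by an unbounded factor, already in dimension two.

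**Keywords:** federated reinforcement learning, Markovian sampling, minimax sample complexity, superlinear speedup, function approximation

## 1 Introduction

In federated reinforcement learning (RL), several agents collect trajectories from a common environment and learn one model together. The standard guarantee is a linear speedup in the number of agents. It is tempting to regard this as optimal, since $K$ agents with $T$ samples each hold as many samples as one agent with $KT$.

That argument requires independent samples. A single trajectory can linger in one region, and each of its pieces starts wherever the previous piece ended. It may therefore be much less informative than $K$ separate trajectories of the same total length.

### 1.1 Speedup under Markovian sampling: prior art and limitations

Linear speedups are known for federated temporal difference learning and Q-learning (Khodadadian et al., 2022; Woo et al., 2023). Their optimality is assessed against lower bounds for the worst instance in a class (Salgia and Chi, 2024). Such bounds do not limit the gain from collaboration on any other instance.

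To our knowledge, the instance-wise question has been studied only for the noiseless task of visiting every state. Alon et al. (2008) conjectured that $K$ random walks cover an undirected graph at most $O(K)$ times faster than one. Elsässer and Sauerwald (2011) proved a bound of $O(K\log n)$ for $n$ vertices. Hermon and Sousi (2021) obtained a linear speedup for reversible chains when $K$ is at most the ratio of the cover time to the mixing time. Two questions about learning are left unanswered.

- *Tabular models.* Behavior policies rarely induce reversible chains, and statistical accuracy depends on the whole vector of visit counts. *Is linear speedup the limit for every chain and every error norm?*
- *Function approximation.* When states share parameters, different trajectories can supply complementary information. *Can the speedup then be superlinear, and by how much?*

### 1.2 Summary of our contributions

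We answer both questions up to universal constants. Table 1 lists the results.

- *No superlinear speedup in tabular models.* If $K$ agents can learn from $T$ samples each, then $J$ agents can learn from $O(\lceil K/J\rceil T)$ samples each (Theorem 1).
- *A logarithmic gain under state aggregation.* The speedup is $O(K\log d)$, and this is attained for every norm and accuracy (Theorem 2).
- *A polynomial gain with linear features.* The largest speedup is $\Theta(KD/\log D)$ (Theorem 3). This is $\Theta(Kd)$ when the total sample size is polynomial in $d$.

| task | reference | scope | largest speedup |
|---|---|---|---|
| covering | Elsässer and Sauerwald (2011) | undirected graphs | $O(K\log n)$ |
| covering | Hermon and Sousi (2021) | reversible, $K\le t_{\rm cov}/t_{\rm mix}$ | $\Theta(K)$ |
| tabular estimation | Theorem 1 | all chains and norms | $\Theta(K)$ |
| state aggregation | Theorem 2 | all chains and norms | $\Theta(K\log d)$ |
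| bounded linear features | Theorem 3 | all chains and norms | $\Theta(KD/\log D)$ |

*Table 1: Speedup of $K$ agents over one agent on the same instance.*

### 1.3 Related work

**Learning from trajectories.** Nagaraj et al. (2020) study regression from Markovian data, and Chan et al. (2021) relate the learning of Markov chains to multiple cover times. Tu et al. (2024) show that worst-case regression rates for linear dynamical systems improve faster than linearly until the number of trajectories reaches the dimension. Their bounds concern a class of processes, whereas ours compare team sizes on each instance.

**Multiple random walks.** Efremenko and Reingold (2009) bound the speedup of hitting times. Rivera et al. (2023) relate multiple cover times to partial mixing.

**Techniques.** Lemma 2 is an adaptive, finite-horizon version of the filling scheme of Chacon and Ornstein (1960) and Rost (1971). Its exponential weights resemble the soft local times of Popov and Teixeira (2015). Theorem 2 uses a decoupling device of Woo et al. (2023): a quantity that depends on the future is placed on a grid, and a martingale bound is applied at each grid point. Theorem 3 uses the log-determinant potential (e.g., Abbasi-Yadkori et al., 2011).

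**Notation.** The letters $C,c$ denote positive universal constants, and $\lesssim$ hides only such constants. We write $\preceq$ for the Loewner order and $e_y$ for a standard basis vector. Measures are row vectors. Powers and inequalities of vectors are entrywise. Throughout, $Z\sim\mathcal N(0,I_d)$ is independent of everything else.

## 2 Model and background

**Observations.** Let $P$ be an irreducible transition matrix on a finite set $\mathcal X$. In RL, $\mathcal X$ is the set of state-action pairs and $P$ is induced by the behavior policy. Let $\phi:\mathcal X\to\mathbb R^d$ be a known feature map whose values span $\mathbb R^d$. Agent $k$ follows an independent trajectory $X_0^k,\dots,X_{T-1}^k$ of $P$, which we say has length $T$. It observes the states and the rewards
$$r_t^k=\phi(X_t^k)^\top\theta+\xi_t^k .$$
Here $\theta\in\mathbb R^d$ is unknown, and the $\xi_t^k$ are i.i.d. standard Gaussians, independent of the trajectories.

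**Models.** The model is *tabular* if $d=|\mathcal X|$ and $\phi(x)=e_x$. It is a *state aggregation* if each $\phi(x)$ is a standard basis vector. General $\phi$ gives *linear features*.

**Sample complexity.** An *instance* consists of $P$, $\phi$, a norm $\|\cdot\|$ on $\mathbb R^d$, and an accuracy $\varepsilon>0$. A length $T$ *suffices* for initial states $\mathbf x\in\mathcal X^K$ if some estimator based on all the data satisfies
$$\inf_\theta\ \mathbb P_{\theta,\mathbf x}\big(\|\widehat\theta-\theta\|\le\varepsilon\big)\ge 3/4 .$$
Let $T_K$ be the least length that suffices for every common start $(x,\dots,x)$. Let $\overline T_K$ be the least length that suffices for every $\mathbf x$. Then $T_K\le\overline T_K\le T_1=\overline T_1<\infty$. The *speedup* is $T_1/T_K$.

The worst case over the start is necessary, since from one favorable start the speedup can be exponential (Alon et al., 2008).

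**Interpretation.** Least squares is optimal for this criterion (Appendix A). It needs one round of communication and no knowledge of $P$. Thus $T_K$ is the optimal federated sample complexity of the instance.

The choice of norm covers reward learning in any weighted $\ell_p$ norm. It also covers off-policy evaluation with known dynamics: for a target policy $\pi$ and discount factor $\gamma$, take $\|v\|=\|(I-\gamma P^\pi)^{-1}\Phi v\|_\infty$, where $\Phi$ has rows $\phi(x)^\top$.

## 3 Tabular models: linear speedup is the limit

**Theorem 1 (Speedup in tabular models).** *Every tabular instance satisfies, for all $J,K\ge1$,*
$$\overline T_J\le C\,\lceil K/J\rceil\,T_K .$$

**Sharpness.** Taking $J=1$ gives $T_1/T_K\le CK$. This order is attained, since a chain with one state has $T_K=\lceil T_1/K\rceil$.

**Diminishing returns.** For $J\le K$ we obtain $JT_J\lesssim KT_K$. Enlarging a team never reduces its total sample size by more than a constant factor. This holds even when the trajectories are far shorter than the mixing time.

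**Coverage.** The proof also transfers arbitrary requirements on visit counts, such as those needed to run a generative-model algorithm with unknown dynamics.

**Corollary 1.** *Let $n(y)\ge1$ for every $y\in\mathcal X$. Suppose that, from every common start, $K$ trajectories of length $T$ visit each $y$ at least $n(y)$ times in total, with probability at least $1/2$. Then, from any initial states, $J$ trajectories of length $C\lceil K/J\rceil T$ do so with probability at least $7/8$.*

The case $n\equiv1$, $J=1$ is a cover-time bound of the form conjectured by Alon et al. (2008), here without reversibility.

## 4 Function approximation: the size of superlinear speedup

### 4.1 Guarantees with state aggregation

**Theorem 2 (Speedup under state aggregation).**

*(a) Every state aggregation instance satisfies $\overline T_J\le C\lceil K\log(2d)/J\rceil\,T_K$ for all $J,K\ge1$.*

*(b) For all $d\ge3$ and $K\ge2$, every norm and every $\varepsilon$, some state aggregation instance has $T_1\ge cK(\log d)\,T_K$.*

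**The role of memory.** A tabular environment explored by a finite-memory behavior policy is a state aggregation model, because the reward ignores the memory. The Markov assumption in Theorem 1 is therefore essential.

### 4.2 Guarantees with linear features

**Assumption 1 (Bounded features).** We have $|\phi(x)^\top v|\le1$ whenever $x\in\mathcal X$ and $\|v\|\le\varepsilon$.

For example, this holds for the Euclidean norm when $\|\phi(x)\|_2\le1$ and $\varepsilon\le1$.

**Theorem 3 (Speedup with linear features).** *Let $d\ge2$.*

*(a) Under Assumption 1, for all $J,K\ge1$ and with $D=d\log(2KT_K)$,*
$$\overline T_J\le C\Big\lceil\frac{KD}{J\log D}\Big\rceil T_K .$$

*(b) Let $K\ge2$, $T\ge\max\{K,\,4\cdot10^6d^3\}$ and $D=d\log(2KT)$. Some instance with the Euclidean norm, $\varepsilon=1$ and $\|\phi(x)\|_2\le1$ has $T_K\le T$ and $T_1\ge cKT\,D/\log D$.*

**Unbounded speedup in fixed dimension.** For $d=K=2$, the largest speedup has order $\log T/\log\log T$. No bound in terms of $K$ and $d$ alone is possible.

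## 5 Analysis outline

This section proves the theorems from five lemmas, which are proved in the appendices. We rescale the norm so that $\varepsilon=1$.

### 5.1 Basic facts

The *information matrix* of a collection of observed states is $\Sigma=\sum\phi(X)\phi(X)^\top$. Define
$$\ell(V)=\mathbb E\|V^{1/2}Z\|,\qquad \psi(\Sigma)=\ell(\Sigma^{-1}),$$
with $\psi(\Sigma)=\infty$ for singular $\Sigma$. Note that $\psi(a\Sigma)=\psi(\Sigma)/\sqrt a$.

**Lemma 1.**

*(a) In the Loewner order, $\ell$ is nondecreasing and $\psi$ is nonincreasing. Moreover, $\psi(\Sigma_1+\dots+\Sigma_j)\le j^{-1/2}\max_i\psi(\Sigma_i)$.*

*(b) If a length suffices for given initial states, then the information matrix of the data satisfies $\mathbb P(\psi(\Sigma)\le2)\ge1/2$.*

*(c) If $\mathbb P(\psi(\Sigma)\le1/8)\ge7/8$, then the length suffices.*

**Amplification.** In all upper bounds we set
$$T=T_K,\qquad \eta=1/200,\qquad c_0=16/\eta^2,\qquad m=c_0K .$$
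Let $\Sigma^x$ be the information matrix of $m$ independent length-$T$ trajectories from $x$. Split them into $c_0$ groups of size $K$. By Lemma 1(b) and Chebyshev's inequality, at least $c_0/4$ groups have $\psi\le2$, except with probability $4/c_0$. Lemma 1(a) then gives
$$\mathbb P\big(\psi(\Sigma^x)\le\eta\big)\ge1-\eta\qquad\text{for every }x. \tag{1}$$
Each upper bound derives the hypothesis of Lemma 1(c) from (1).

**Diagonal information.** In tabular and aggregation models, $\Sigma=\operatorname{diag}(N)$ for a vector $N$ of visit counts. Put $|v|_\star=\mathbb E\|\operatorname{diag}(v)Z\|$. This norm is invariant under sign changes, so it is *monotone*: $0\le v\le w$ implies $|v|_\star\le|w|_\star$. We write $\psi(N)=|N^{-1/2}|_\star$.

**Blocks.** For Theorems 2(a) and 3(a), we cut $J$ trajectories of length $\lceil n/J\rceil T$ into blocks of length $T$. We list the blocks agent by agent and keep the first $n$. Let $\mathcal F_{i-1}$ be generated by the first $i-1$ blocks and the initial state $x_i$ of block $i$. Given $\mathcal F_{i-1}$, block $i$ is a length-$T$ trajectory from $x_i$.

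### 5.2 Proof of Theorem 1

We show that, for each $x$, the data of the $J$ agents dominate $m$ trajectories from $x$ on a certain set $B_x$. Every state lies in half of these sets, so the triangle inequality combines the comparisons without a union bound.

Let $G_t=\sum_{u=0}^{t-1}P^u$. For $B\subseteq\mathcal X$, define
$$\tau_B=\min\{t\ge0:X_t\in B\},\qquad H_B(x,z)=\mathbb P_x(\tau_B<T,\ X_{\tau_B}=z).$$
The entry $(H_BG_T)(x,y)$ counts the expected visits to $y$ at times $\tau_B,\dots,\tau_B+T-1$, on the event $\{\tau_B<T\}$. Hence
$$G_T(x,y)\le (H_BG_T)(x,y)\le G_{2T}(x,y)\qquad\text{for }y\in B. \tag{2}$$

**Step 1: extracting independent trajectories.** Given $\sigma\in\mathbb R_+^{\mathcal X}$, start a $\mathrm{Poisson}(\sigma(z))$ number of length-$T$ trajectories at each $z$, all independently. Let $\Pi_\sigma$ be their total visit-count vector.

**Lemma 2.** *Let $(\mathcal F_i)_{i=0}^q$ be a filtration, let $\nu_i$ be $\mathcal F_{i-1}$-measurable distributions on $\mathcal X$, and let $\zeta_i,W_i$ be $\mathcal F_i$-measurable. Suppose that, given $\mathcal F_{i-1}$, the variable $\zeta_i$ is standard exponential and $W_i$ is an independent length-$2T$ trajectory with initial law $\nu_i$. Let $N$ count the visits of $W_1,\dots,W_q$. Then, for every deterministic $\sigma$ and every nonincreasing $F:\mathbb N^{\mathcal X}\to[0,1]$,*
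$$\mathbb E\Big[F(N)\,\mathbf 1\Big\{\sum_i\zeta_i\nu_iG_T\ge\sigma G_T\text{ on }\operatorname{supp}\sigma\Big\}\Big]\le\mathbb E F(\Pi_\sigma).$$

**Step 2: controlling the occupancy of the team.** Set $J_0=128/\eta^2$ and suppose first that $J\ge J_0$. Let $n=\lceil2J_0m/J\rceil$. Run each agent for $4(n+1)T$ steps from an arbitrary state, and let $N$ be the total count vector.

For the analysis, draw the following independent variables for $1\le j\le J$ and $0\le i<n$:

- phases $\omega_j$, uniform on $\{0,\dots,4T-1\}$;
- offsets $o_{ji}$, uniform on $\{0,\dots,2T-1\}$;
- standard exponentials $\zeta_{ji}$.

Put $t_{ji}=\omega_j+4Ti$ and $Y_{ji}=X^j_{t_{ji}}$. Let $W_{ji}$ be the segment of length $2T$ that agent $j$ begins at time $t_{ji}+o_{ji}$. These segments are disjoint parts of the data.

Order the pairs $(j,i)$ lexicographically. Before pair $(j,i)$, reveal all phases, the offsets and exponentials of earlier pairs, the trajectories of earlier agents, and the trajectory of agent $j$ up to time $t_{ji}$. Lemma 2 then applies with $\nu_{ji}=G_{2T}(Y_{ji},\cdot)/(2T)$. Since $G_T$ and $G_{2T}$ commute,
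$$\sum_{j,i}\zeta_{ji}\nu_{ji}G_T=\tfrac12\,SG_{2T},\qquad\text{where }S=\frac1T\sum_{j,i}\zeta_{ji}G_T(Y_{ji},\cdot). \tag{3}$$
Let $\mu=\mathbb ES/(Jn)$. This is a deterministic probability distribution.

**Lemma 3.** *We have $\mathbb E_x\tau_{\{y\}}\le2mT$ for all $x,y$. Moreover, the event*
$$\mathcal E=\{S(A)\ge Jn/4\ \text{ for every }A\subseteq\mathcal X\text{ with }\mu(A)\ge1/2\}$$
*has probability at least $1-\eta$.*

**Step 3: comparing with a common start.** Let $\lambda(y)$ be a median of $G_{2T}(x,y)$ under $x\sim\mu$, and define
$$B_x=\{y:G_{2T}(x,y)\le\lambda(y)\}.$$
Then $\mu\{x:y\in B_x\}\ge1/2$ for every $y$.

Put $\Lambda=Jn/8$. On $\mathcal E$, taking $A=\{x:G_{2T}(x,y)\ge\lambda(y)\}$ for each $y$ shows that $\frac12SG_{2T}\ge\Lambda\lambda$ everywhere.

Fix $x$ and let $\sigma=\Lambda H_{B_x}(x,\cdot)$, which is supported on $B_x$. By (2),
$$\sigma G_T\le\Lambda G_{2T}(x,\cdot)\le\Lambda\lambda\qquad\text{on }B_x .$$
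By (3), the indicator in Lemma 2 therefore equals one on $\mathcal E$.

Define $\psi_x(N)=|\mathbf 1_{B_x}N^{-1/2}|_\star$, ignoring entries outside $B_x$ and taking the value $\infty$ if $N$ vanishes somewhere on $B_x$. Lemma 2 and monotonicity give
$$\mathbb P(\mathcal E,\ \psi_x(N)>\eta)\le\mathbb P(\psi_x(\Pi_\sigma)>\eta).$$

Now start a $\mathrm{Poisson}(\Lambda)$ number of infinite trajectories at $x$. From each one with $\tau_{B_x}<T$, keep the $T$ states beginning at time $\tau_{B_x}$. By Poisson thinning and the strong Markov property, the kept counts have the law of $\Pi_\sigma$. They include every visit to $B_x$ before time $T$. Since $\psi_x\le\psi$, (1) yields
$$\mathbb P(\mathcal E,\ \psi_x(N)>\eta)\le\eta+\mathbb P(\mathrm{Poisson}(\Lambda)<m)\le\eta+4/\Lambda\le2\eta. \tag{4}$$
Here we used Chebyshev's inequality and $\Lambda\ge J_0m/4\ge2m$.

**Step 4: combining the comparisons.** Call $x$ *good* if $\psi_x(N)\le\eta$. Average (4) over $x\sim\mu$, and apply Markov's inequality and Lemma 3. With probability at least $1-9\eta$, the good states have $\mu$-measure at least $3/4$.

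In that case $\sum_{x\text{ good}}\mu(x)\mathbf 1_{B_x}\ge1/4$ everywhere. In particular $N>0$, and
$$\tfrac14\psi(N)\le\Big|\sum_{x\text{ good}}\mu(x)\mathbf 1_{B_x}N^{-1/2}\Big|_\star\le\eta .$$
Thus $\mathbb P(\psi(N)\le1/8)\ge15/16$. As $4(n+1)T\lesssim\lceil K/J\rceil T$, Lemma 1(c) proves the theorem for $J\ge J_0$.

**Step 5: small teams.** For $J_0$ agents, the length used above is $L_0=4(2m+1)T\le12mT$. Consider a single trajectory from $x$. Record $L_0$ states, wait until the chain is at $x$ again, and repeat $J_0$ times. The recorded segments are independent trajectories from $x$.

By Lemma 3, this takes at most $14J_0mT$ steps in expectation. It therefore ends within $224J_0mT$ steps with probability at least $15/16$. With Step 4 and Lemma 1(c), we get $T_1\lesssim KT$. For $J<J_0$ this gives $\overline T_J\le T_1\lesssim(K/J)T$. ∎

**Proof of Corollary 1.** Use the monotone norm $|v|_\star=2\max_y\sqrt{n(y)}\,|v(y)|$, for which $\psi(N)\le2$ means $N\ge n$. The grouping argument of Section 5.1 again gives (1). Steps 1–5 derive $\mathbb P(\psi(N)\le1/8)\ge7/8$ using only (1) and the monotonicity of the norm. ∎

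### 5.3 Proof of Theorem 2

**Step 1: a deterministic target for each start.** Let $N^x$ be the count vector in (1), and let $q_x(y)$ be a median of $N^x(y)$. By (1), $q_x\ge1$ and
$$\mathbb E\big[(N^x)^{-1/2}\mathbf 1\{\psi(N^x)\le\eta\}\big]\ge(\tfrac12-\eta)\,q_x^{-1/2}.$$
Jensen's inequality gives $|q_x^{-1/2}|_\star\le3\eta$.

Let $N_i$ be the count vector of block $i$, and put
$$v_i=q_{x_i}^{-1/2},\qquad \chi_i(y)=\min\{N_i(y)v_i(y)^2,\,1\}.$$
The function $u\mapsto\min\{u,1\}$ is subadditive, and $\mathbb P(N^x(y)\ge q_x(y))\ge1/2$. Hence $\mathbb E[\chi_i(y)\mid\mathcal F_{i-1}]\ge1/(2m)$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E[e^{-\chi_i(y)}\mid\mathcal F_{i-1}]\le e^{-1/(4m)}. \tag{5}$$

**Step 2: decoupling.** We compare the total count $N(y)$ with the median of $v_1(y),\dots,v_n(y)$. This median depends on the future, so we discretize it.

Let $\delta_y=\eta/(d|e_y|_\star)$. Monotonicity gives $v_i(y)\le3d\delta_y$. For $z\in\{\delta_y,2\delta_y,\dots,3d\delta_y\}$, the set $I_{y,z}=\{i:v_i(y)\le z\}$ is predictable. By (5),
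$$\mathbb E\exp\Big(\sum_{i\in I_{y,z}}\Big[\frac1{4m}-\chi_i(y)\Big]\Big)\le1 .$$
Markov's inequality then gives
$$\mathbb P\Big(|I_{y,z}|\ge n/2,\ \sum_{i\in I_{y,z}}\chi_i(y)<1\Big)\le e^{1-n/(8m)}.$$
Choose $n=\lceil8m(1+\log(24d^2))\rceil$. With probability at least $7/8$, none of these $3d^2$ events occurs.

In that case, let $z(y)$ be the least grid point with $|I_{y,z}|\ge n/2$. Then $N(y)z(y)^2\ge1$. By minimality, $z(y)\le\frac2n\sum_iv_i(y)+\delta_y$. Therefore
$$\psi(N)\le\frac2n\sum_i|v_i|_\star+\sum_y\delta_y|e_y|_\star\le7\eta\le\frac18 .$$
Lemma 1(c) proves part (a).

**Step 3: the lower bound.** Given $K\ge2$ and integers $M,L\ge1$, we define a *relay chain*. Its *stations* are the strings over $\{\pm1\}$ of length less than $M$. A *lane* is a deterministic path of $L$ states, and the states of the chain are those of the lanes.

From station $s$, the *active* lane $b\in\{\pm1\}$ leads to station $sb$, or to the empty string if $|s|=M-1$. On reaching a station, the chain enters each active lane with probability $p=\min\{1/2,4/K\}$. Otherwise it enters an *idle* lane leading back to the same station. Idle lanes are omitted if $p=1/2$.

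The chain is irreducible. Each $(b_1,\dots,b_M)\in\{\pm1\}^M$ specifies a *branch* of $M$ active lanes, starting from the empty string.

**Lemma 4.** *Suppose that features on the relay chain satisfy the following conditions.*

*(i) The two active lanes out of any station together have $\psi\le1/8$.*

*(ii) Any branch, together with any number of idle lanes, has $\psi>2$.*

*Then $T_K\le4L$ and $T_1\ge MKL/16$.*

Take $M=\lfloor\log_2(d-1)\rfloor$. Label $2^M$ of the classes by strings $w\in\{\pm1\}^M$, and call one remaining class the dummy. Choose an integer $h$ with $\psi(hI)\le1/8$, and let $L=hd$.

Lane $b$ out of a station of length $i-1$ contains $h$ states of every class, except the classes $w$ with $w_i=-b$. All remaining positions, including those of idle lanes, belong to the dummy class.

The two lanes out of a station visit each class at least $h$ times, which gives (i). The branch $(b_1,\dots,b_M)$ misses the class $(-b_1,\dots,-b_M)$, which gives (ii). Hence $T_1/T_K\ge MK/64$, proving part (b). ∎

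### 5.4 Proof of Theorem 3

**Step 1: normalization.** By John's theorem, we may change coordinates so that $\|v\|_2\le\|v\|\le\sqrt d\|v\|_2$. Assumption 1 then gives $\|\phi(x)\|_2^2\le d$. Let $A_i$ be the information matrix of block $i$, and put
$$\Sigma_i=I+A_1+\dots+A_i,\qquad V_i=\Sigma_i^{-1}.$$
Since $\operatorname{tr}\Sigma_n\le d(1+nT)$, we have $\log\det\Sigma_n\le d\log(1+nT)$.

**Step 2: counting the loud steps.** Given $\mathcal F_{i-1}$, let $\Gamma_i$ be a sum of $m$ independent copies of $A_i$. Fix $\kappa\ge1$. Call step $i$ *quiet* if
$$\mathbb P(\Gamma_i\preceq\kappa\Sigma_{i-1}\mid\mathcal F_{i-1})\ge3/4,$$
and *loud* otherwise.

Let $g(A)=\log\det(\Sigma_{i-1}+A)-\log\det\Sigma_{i-1}$. This function is subadditive on positive semidefinite matrices, because
$$g(A+B)-g(A)=\log\det\big(I+B^{1/2}(\Sigma_{i-1}+A)^{-1}B^{1/2}\big)\le g(B).$$
At a loud step, $g(\Gamma_i)\ge\log(1+\kappa)$ with conditional probability at least $1/4$. Hence $\mathbb E[g(A_i)\mid\mathcal F_{i-1}]\ge\log(1+\kappa)/(4m)$. Summing over $i$ gives
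$$\mathbb E\,\#\{\text{loud steps}\}\le\frac{4md\log(1+nT)}{\log(1+\kappa)}. \tag{6}$$

**Step 3: using the quiet steps.**

**Lemma 5.** *Let $n\ge24m\kappa^2\log(2d)$. Outside an event of probability at most $1/16$, if at least $n/2$ steps are quiet, then $\psi(\Sigma_n)\le2\eta$.*

Take $\kappa=D^{1/4}$ and $n=\lceil C_1mD/\log D\rceil$ for a large constant $C_1$. Lemma 1(b) forces $KT\ge d$, so $\max\{e,d\}\le D\le KT\log(2KT)$. It follows that
$$\kappa^2\log(2d)\lesssim D/\log D,\qquad d\log(1+nT)\lesssim D\log C_1 .$$
For $C_1$ large enough, Lemma 5 applies and the right side of (6) is at most $n/32$. By Markov's inequality, $\psi(\Sigma_n)\le2\eta$ with probability at least $7/8$.

On that event, $\sqrt{2\lambda_{\max}(V_n)/\pi}\le\ell(V_n)\le2\eta$, so $\Sigma_n\succeq2I$. The information matrix of the blocks thus satisfies $\Sigma_n-I\succeq\Sigma_n/2$, and $\psi(\Sigma_n-I)\le2\sqrt2\,\eta\le1/8$. Lemma 1(c) proves part (a).

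**Step 4: the lower bound.** Let $L=\lfloor T/4\rfloor$, and let $h\ge1$ be the largest integer with $(10^6d^3h)^h\le L$. Use the relay chain with $M=(d-1)h$, and put $R=33d\sqrt M$.

Along a branch $(b_1,\dots,b_M)$, define
$$u_{j,0}=e_j,\qquad u_{j,l}=Ru_{j,l-1}+b_{(j-1)h+l}\,e_d\qquad(1\le j<d,\ 1\le l\le h).$$
Give lane number $(j-1)h+l$ of the branch the information matrix
$$A=64d\,(I-e_de_d^\top)+64\,u_{j,l}u_{j,l}^\top .$$
This is well defined, since it depends only on the signs up to that lane. Idle lanes have zero features.

These matrices can be realized with bounded features. Indeed $\|u_{j,l}\|_2\le2R^h$, so $\operatorname{tr}A+d\le257R^{2h}\le L$. Represent each eigenvalue $\lambda$ of $A$ by $\lceil\lambda\rceil$ equal features of norm at most one, and pad the lane with zeros.

For condition (i), the two lanes out of a station use vectors of the form $a\pm e_d$. Their total information is at least $128d(I-e_de_d^\top)+128e_de_d^\top$. Its inverse has trace at most $1/64$, so $\psi\le1/8$.

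For condition (ii), fix a branch with information matrix $\Sigma$. Choose $v$ with $v_d=1$ and $u_{j,h}^\top v=0$ for all $j<d$. This is possible because $u_{j,h}-R^he_j$ is a multiple of $e_d$. Backward induction on $l$ gives $|u_{j,l}^\top v|\le1/(R-1)$ for $0\le l\le h$. Therefore
$$v^\top\Sigma v\le\frac{64Md^2}{(R-1)^2}\le\frac1{16}.$$
Either $\Sigma$ is singular, or Cauchy–Schwarz gives $e_d^\top\Sigma^{-1}e_d\ge16$. In both cases $\psi(\Sigma)\ge4\sqrt{2/\pi}>2$.

Lemma 4 now gives $T_K\le T$ and $T_1\gtrsim MKT$. Finally, $h\le\log T\le D$, so the maximality of $h$ gives $\log L\lesssim h\log D$. Since $K\le T$, we also have $\log L\gtrsim\log(2KT)$. Hence $M\gtrsim D/\log D$, proving part (b). ∎

## 6 Discussions

Whether linear speedup is optimal depends on the representation. In a tabular model, a visit to a state erases the past of the trajectory, and collaboration saves at most a constant factor in total samples. With shared parameters, separate trajectories can supply complementary measurements that one trajectory rarely obtains together. Three extensions remain open.

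- *Unknown dynamics.* Corollary 1 transfers coverage guarantees, but our minimax theorems concern reward parameters. An instance-wise comparison for optimal Q-functions under unknown transitions is not established here.
- *Different behavior policies.* Our agents share one kernel. We do not know whether replicating a heterogeneous tabular team $K$ times can give more than an $O(K)$ speedup.
- *High confidence.* We work at a fixed success probability. The largest speedup as that probability tends to one may have a different form.

## A Preliminaries

We use four standard results.

- **Anderson (1955).** If $U$ is a centered Gaussian vector, then $\mathbb P(\|U+a\|\le1)\le\mathbb P(\|U\|\le1)$ for every $a$.
- **Gaussian isoperimetry (Borell, 1975).** If $f$ is $s$-Lipschitz and $\mathbb P(f(Z)\le1)\ge1/2$, then $\mathbb P(f(Z)>1+su)\le\mathbb P(Z_1>u)$ for $u\ge0$.
- **John (1948).** Every norm on $\mathbb R^d$ satisfies $\|v\|_2\le\|v\|\le\sqrt d\|v\|_2$ in suitable linear coordinates.
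- **Lieb's inequality (Tropp, 2012, Corollary 3.3).** For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$.

### Proof of Lemma 1

**Part (a).** If $V\preceq V'$, a Gaussian with covariance $V'$ is the sum of one with covariance $V$ and an independent centered vector. Jensen's inequality gives $\ell(V)\le\ell(V')$. Monotonicity of $\psi$ follows.

For the last claim, we may assume that every $\Sigma_i$ is invertible. Let $\bar\Sigma$ be their average, and put
$$M_i=\bar\Sigma^{-1/2}\Sigma_i\bar\Sigma^{-1/2},\qquad B=\frac1j\sum_iM_i^{-1/2}.$$
The $M_i$ average to $I$, and $u^{-1/2}\ge(3-u)/2$ for $u>0$. Hence $B\succeq I$, and so $B^2\succeq I$. The vector $\bar\Sigma^{-1/2}M_i^{-1/2}Z$ has covariance $\Sigma_i^{-1}$. Therefore
$$\frac1j\sum_i\psi(\Sigma_i)\ge\mathbb E\|\bar\Sigma^{-1/2}BZ\|\ge\psi(\bar\Sigma)=\sqrt j\,\psi\Big(\sum_i\Sigma_i\Big).$$

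**Parts (b) and (c).** Let $s(\Sigma)=\mathbb P_Z(\|\Sigma^{-1/2}Z\|\le1)$, with $s(\Sigma)=0$ for singular $\Sigma$. For every $\theta$, least squares succeeds with probability at least $\mathbb Es(\Sigma)$. Markov's inequality gives $s(\Sigma)\ge1-\psi(\Sigma)$, which proves (c).

Conversely, give $\theta$ the prior $\mathcal N(0,\alpha^{-1}I)$. The trajectories are independent of $\theta$, so the posterior is Gaussian with covariance $(\Sigma+\alpha I)^{-1}$. By Anderson's inequality, the worst-case success probability of any estimator is at most $\mathbb Es(\Sigma+\alpha I)$. This tends to $\mathbb Es(\Sigma)$ as $\alpha\downarrow0$, so least squares is optimal.

If the length suffices, then $\mathbb Es(\Sigma)\ge3/4$. Hence $s(\Sigma)\ge1/2$ with probability at least $1/2$. Fix such a $\Sigma$, and let $\beta$ be the Lipschitz constant of $z\mapsto\|\Sigma^{-1/2}z\|$. By duality, $\|\Sigma^{-1/2}Z\|$ dominates the absolute value of a centered Gaussian with standard deviation $\beta$. Thus $\mathbb P(\beta|Z_1|\le1)\ge1/2$, which forces $\beta\le3/2$. Isoperimetry gives $\psi(\Sigma)\le1+\beta/\sqrt{2\pi}\le2$. ∎

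## B Proofs for tabular models (Section 3)

### B.1 Proof of Lemma 2

We maintain a remaining demand $\sigma_i$ and a vector $a_i$ of collected visits. Initially $\sigma_0=\sigma$ and $a_0=0$.

**Step 1: the construction.** At step $i$, define a path $(\rho(s))_{s\ge0}$ by
$$\rho(0)=\sigma_{i-1},\qquad \rho'(s)=-\nu_iH_{\operatorname{supp}\rho(s)}. \tag{7}$$
That is, $\rho$ decreases at constant velocity until a coordinate reaches zero, at which point the support and velocity are updated. There are at most $|\mathcal X|$ updates. The path is nonnegative, continuous, piecewise linear and $\mathcal F_{i-1}$-measurable.

Set $\sigma_i=\rho(\zeta_i)$. If $W_i$ first hits $\operatorname{supp}\sigma_i$ at a time $\tau<T$, obtain $a_i$ by adding to $a_{i-1}$ the visits of $W_i$ at times $\tau,\dots,\tau+T-1$. Otherwise set $a_i=a_{i-1}$. Clearly $a_q\le N$.

**Step 2: a martingale.** Let $\Psi(a,\rho)=\mathbb EF(a+\Pi_\rho)$, and let $N_z$ be the count vector of an independent length-$T$ trajectory from $z$. Differentiating the Poisson probabilities gives
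$$\frac{\partial\Psi}{\partial\rho(z)}(a,\rho)=\mathbb E\Psi(a+N_z,\rho)-\Psi(a,\rho).$$
Put $f(s)=\Psi(a_{i-1},\rho(s))$, a bounded Lipschitz function. By the strong Markov property and (7), for almost every $s$,
$$
\begin{aligned}
\mathbb E[\Psi(a_i,\sigma_i)\mid\mathcal F_{i-1},\zeta_i=s]
&=f(s)+\sum_z(\nu_iH_{\operatorname{supp}\rho(s)})(z)\,\big[\mathbb E\Psi(a_{i-1}+N_z,\rho(s))-f(s)\big]\\
&=f(s)-f'(s).
\end{aligned}
$$
Since $\int_0^\infty e^{-s}(f(s)-f'(s))\,ds=f(0)$, the sequence $\Psi(a_i,\sigma_i)$ is a martingale. When $\sigma_q=0$, its final value is $F(a_q)\ge F(N)$. Therefore
$$\mathbb E[F(N)\mathbf 1\{\sigma_q=0\}]\le\mathbb EF(\Pi_\sigma).$$

**Step 3: the demand is exhausted.** Suppose that $\sigma_q(y)>0$. Then $y$ belongs to every support used in the construction. By (2), at every step and time,
$$(\nu_iG_T)(y)\le(\nu_iH_{\operatorname{supp}\rho(s)}G_T)(y).$$
Integrate over $s\in[0,\zeta_i]$, use (7), and sum over $i$:
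$$\sum_i\zeta_i(\nu_iG_T)(y)\le\big((\sigma-\sigma_q)G_T\big)(y)<(\sigma G_T)(y).$$
The last inequality is strict because $G_T(y,y)\ge1$. Since $y\in\operatorname{supp}\sigma$, the event in the lemma fails. That event therefore implies $\sigma_q=0$. ∎

### B.2 Proof of Lemma 3

**Step 1: hitting probabilities.** A finite value of $\psi$ requires a visit to every state. By (1) and a union bound over the $m$ trajectories, $\mathbb P_x(\tau_{\{y\}}<T)\ge1/(2m)$ for all $x,y$. The Markov property gives $\mathbb E_x\tau_{\{y\}}\le2mT$ and
$$p:=\min_{x,y}\mathbb P_x(\tau_{\{y\}}<nT)\ge1-e^{-n/(2m)}\ge\tfrac12\min\{1,n/(2m)\}.$$
Since $J\ge J_0$ and $Jn\ge2J_0m$, we obtain $Jp\ge J_0/2=64/\eta^2$.

**Step 2: the first moment.** Fix $y$, and put
$$g=G_{2nT}(y,y),\qquad f_{ji}=G_T(Y_{ji},y)/T,\qquad S_j=\sum_i\zeta_{ji}f_{ji}.$$
The $S_j$ are independent and sum to $S(y)$.

The quantity $T\,\mathbb ES_j$ is the expected number of visits of agent $j$ to $y$ in the windows $[t_{ji},t_{ji}+T)$. Because of the random phase, each time in $[T,4nT)$ lies in a window with probability $1/4$, independently of the trajectory.

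With probability at least $p$, the agent visits $y$ during $[T,T+nT)$. The $2nT$ times beginning at the first such visit lie in $[T,4nT)$, and they contain $g$ visits in expectation. Hence
$$\mathbb ES(y)\ge\frac{Jpg}{4T}. \tag{8}$$

**Step 3: the second moment.** The strong Markov property gives $G_{2nT}(x,y)\le g$, and so $G_{4nT}(x,y)\le2g$, for every $x$. Conditionally on the phase and the trajectory up to time $t_{ji}$, the mean of $\sum_{i'\ge i}f_{ji'}$ is therefore at most $2g/T$. Using $\mathbb E\zeta_{ji}^2=2$, we get
$$\mathbb ES_j^2=2\sum_i\mathbb E\Big[f_{ji}\sum_{i'\ge i}f_{ji'}\Big]\le\frac{4g}T\,\mathbb ES_j .$$
Summing over $j$ and applying (8) gives
$$\operatorname{Var}S(y)\le\frac{16}{Jp}\big(\mathbb ES(y)\big)^2\le\frac{\eta^2}4\big(\mathbb ES(y)\big)^2.$$

**Step 4: all sets at once.** Let $\Delta=\sum_y(\mathbb ES(y)-S(y))_+$. Then
$$\mathbb E\Delta=\tfrac12\sum_y\mathbb E|S(y)-\mathbb ES(y)|\le\eta Jn/4 .$$
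With probability at least $1-\eta$, we have $\Delta\le Jn/4$. On that event, every $A$ with $\mu(A)\ge1/2$ satisfies $S(A)\ge Jn\mu(A)-\Delta\ge Jn/4$. ∎

## C Proofs for function approximation (Section 4)

### C.1 Proof of Lemma 4

**The team.** From a common start, all agents finish their current lane together. Within $4L$ samples they then complete three more lanes.

If $K>8$, an active lane out of the first station is missed with probability at most $2(1-4/K)^K<1/8$. If $K\le8$, then $p=1/2$, and two given agents separate at one of the first three stations with probability $7/8$.

In either case, both active lanes of some station are traversed with probability at least $7/8$. Condition (i) and Lemma 1(c) give $T_K\le4L$.

**The single agent.** Start at the first state of an active lane out of the empty string, and run for $n=\lceil M/(4p)\rceil$ lanes. The number of further active lanes is $\mathrm{Binomial}(n-1,2p)$, whose mean is less than $M/2$.

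With probability greater than $1/2$, this number is less than $M$. The active lanes then form part of one branch, and (ii) gives $\psi>2$. By Lemma 1(b), the length $nL$ does not suffice. Hence $T_1>nL\ge MKL/16$. ∎

### C.2 Proof of Lemma 5

Let $\Delta_i=\mathbb E[V_{i-1}-V_i\mid\mathcal F_{i-1}]\succeq0$. We use the fact that $Q\mapsto QVQ^\top$ is convex in the Loewner order whenever $V\succeq0$.

**Step 1: one quiet step.** Fix a quiet step $i$, and abbreviate $\Sigma=\Sigma_{i-1}$, $V=V_{i-1}$ and $\Gamma=\Gamma_i$. By (1), the event
$$\mathcal G=\{\Gamma\preceq\kappa\Sigma,\ \psi(\Gamma)\le\eta\}$$
has conditional probability at least $1/2$. In particular it is nonempty, so
$$\ell(V_{i-1})\le\sqrt\kappa\,\eta. \tag{9}$$
Define the $\mathcal F_{i-1}$-measurable matrix
$$Q_i=\mathbb E\big[(\Sigma+\Gamma)^{-1}\Gamma\mid\mathcal F_{i-1},\mathcal G\big].$$

Fix the realized blocks and let $U=V_n^{1/2}Z$. Recall that $V_n\preceq V$. For each fixed $\Gamma$ in $\mathcal G$, the covariance of $(\Sigma+\Gamma)^{-1}\Sigma U$ is at most
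$$(\Sigma+\Gamma)^{-1}\Sigma(\Sigma+\Gamma)^{-1}\preceq(\Sigma+\Gamma)^{-1}\preceq\Gamma^{-1}.$$
Averaging over $\Gamma$ and using the triangle inequality, we obtain
$$\mathbb E_Z\|(I-Q_i)U\|\le\eta. \tag{10}$$

Next, apply $u^2/(1+u)^2\le u/4$ to the eigenvalues of $V^{1/2}\Gamma V^{1/2}$. This gives
$$(\Sigma+\Gamma)^{-1}\Gamma V\Gamma(\Sigma+\Gamma)^{-1}\preceq\tfrac14V\Gamma V .$$
On $\mathcal G$, each of the $m$ summands $A$ of $\Gamma$ satisfies $A\preceq\kappa\Sigma$. Since $u\le(1+\kappa)u/(1+u)$ on $[0,\kappa]$,
$$VAV\preceq(1+\kappa)\big(V-(\Sigma+A)^{-1}\big).$$
The matrix $V-(\Sigma+A)^{-1}$ is positive semidefinite also outside $\mathcal G$, and its mean given $\mathcal F_{i-1}$ is $\Delta_i$. Conditioning on $\mathcal G$ therefore costs at most a factor of two. By convexity,
$$Q_iV_nQ_i^\top\preceq Q_iVQ_i^\top\preceq\tfrac12m(1+\kappa)\Delta_i\preceq m\kappa\Delta_i. \tag{11}$$

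**Step 2: summing the decrements.** Let $i_0$ be the first quiet step, with $i_0=n+1$ if there is none. Put $V_*=V_{i_0-1}$ and
$$\Xi_i=\mathbf 1\{i\ge i_0\}\,V_*^{-1/2}(V_{i-1}-V_i)V_*^{-1/2},\qquad \bar\Xi_i=\mathbb E[\Xi_i\mid\mathcal F_{i-1}].$$
Both the event $\{i\ge i_0\}$ and the value of $V_*$ on it are $\mathcal F_{i-1}$-measurable. Also $\Xi_i\succeq0$ and $\sum_i\Xi_i\preceq I$.

From $e^{-\Xi_i}\preceq I-\Xi_i/2$ and $\log X\preceq X-I$, we get
$$\log\mathbb E[e^{-\Xi_i}\mid\mathcal F_{i-1}]\preceq-\bar\Xi_i/2 .$$
By Lieb's inequality and monotonicity of the trace exponential, $\operatorname{tr}\exp\sum_{j\le i}(\bar\Xi_j/2-\Xi_j)$ is a supermartingale starting at $d$. With probability at least $15/16$, its final value is at most $16d$. In that case $\sum_i\bar\Xi_i\preceq2(1+\log(16d))I$, and so
$$\sum_{i\ge i_0}\Delta_i\preceq12\log(2d)\,V_*. \tag{12}$$

**Step 3: averaging over the quiet steps.** Suppose that (12) holds and that at least $n/2$ steps are quiet. Let $\bar Q$ be the average of $Q_i$ over those steps. Convexity, (11) and (12) give
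$$\bar QV_n\bar Q^\top\preceq\frac{24m\kappa\log(2d)}n\,V_*\preceq\frac{V_*}\kappa .$$
By (9) at step $i_0$, it follows that $\mathbb E_Z\|\bar QU\|\le\eta$. By (10), $\mathbb E_Z\|(I-\bar Q)U\|\le\eta$. Adding the two bounds gives $\psi(\Sigma_n)=\mathbb E_Z\|U\|\le2\eta$. ∎
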